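# Krylov iterations and statistical eigengaps in principal component regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to one logarithmic factor, how many iterations a gradient-based method needs to predict as well as principal component regression (PCR). The setting is linear regression with $n$ Gaussian observations, an arbitrary covariance matrix and a bounded signal-to-noise ratio. No eigengap is assumed. For $r\ge\log n$, we prove that $O((r+(nr)^{1/4})\log n)$ steps of partial least squares, followed by a tuned PCR inside the Krylov space, attain the out-of-sample risk of rank-$r$ PCR up to a constant on every instance. Conversely, if $r$ is at most a small fraction of $n$, then $\Omega(r+(nr)^{1/4})$ steps are necessary for every estimator in the Krylov space, even with oracle coefficients. When the retained components are well conditioned, the worst-case number of steps lies between $n^{1/3}$ and $n^{1/3}\log n$, up to constants. The proof shows that, under random design, a cluster of eigenvalues just below the cut-off and a strong signal just above it cannot coexist unless PCR itself has a large bias.

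**MSC:** Primary 62J07; secondary 65F10.

**Keywords:** Principal component regression, partial least squares, early stopping, Lanczos method, instance-wise risk comparison.

## 1. Introduction

*Principal component regression* (PCR) regularizes least squares by keeping only the leading eigendirections of the sample covariance matrix. Its comparison with ridge regression and partial least squares (PLS) goes back at least to Frank and Friedman [12]. More recent work compares such methods on each individual problem. Dhillon et al. [11] bounded the fixed-design risk of PCR by four times that of ridge regression. Wu et al. [29], extending [1], showed that early-stopped gradient descent matches ridge regression up to a constant under random design. Kim et al. [19] then proved that PCR dominates every monotone spectral filter, including these two. PCR is therefore a natural benchmark for iterative methods. Its drawback is that it is defined through eigenvectors, which are expensive to separate when the eigenvalues are close.

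Gradient methods started at zero produce estimators in a *Krylov space*, and PLS is least squares on this space [15]. Whether such methods reach the accuracy of the spectral cut-off is a long-standing question in regularization theory. Jia [17] reviews it and answers it under decay assumptions on the singular values. Hucker, Reiß and Stark [16] compare conjugate gradients with gradient flow and ridge regression, with a constant that depends on the spectrum. The classical way to bring a Krylov method closer to PCR is the *hybrid* approach, which regularizes the projected problem [6, 9, 25]. The known guarantees for fast approximate PCR either involve an eigengap [13, 23] or leave a band of eigenvalues around the cut-off uncontrolled [2]. They do not say how narrow this band must be to preserve the risk.

**Contribution.** We settle the statistical form of this question for Gaussian designs, up to a logarithmic factor and with no assumption on the spectrum. For $r\ge\log n$ and $k\gtrsim r\log n$, the risk of the tuned hybrid method after $k$ steps is at most a constant times

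$$
1+\frac{\sqrt{nr}\,\log^2 n}{k^2}
$$

times the risk of rank-$r$ PCR. No estimator in the Krylov space improves on the term $\sqrt{nr}/k^2$ in the worst case. The main new ingredient is a *statistical eigengap*: as far as the risk is concerned, every instance behaves as if it had a relative gap of order $\sqrt{r/n}$ at the cut-off. The randomness of the design is essential, since deterministic designs can require order $n$ steps. We know of no earlier gap-free risk comparison of this kind.

**Outline of the paper.** Section 2 presents the model and the algorithms. Section 3 gives a deterministic bound for the hybrid method. Section 4 states the statistical eigengap, the lower and upper bounds, and their consequences. Section 5 lists what remains open. The longer proofs are in the appendices.

## 2. Linear regression and Krylov framework

### 2.1. Model, assumptions and notation

We observe

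$$
y=X\beta^*+\varepsilon\in\mathbb R^n,\qquad n\ge3 .
$$

**Assumption 1.** The rows of $X\in\mathbb R^{n\times p}$ are independent $\mathcal N(0,\Sigma)$ vectors with $\Sigma\succ0$. The noise $\varepsilon\sim\mathcal N(0,\sigma^2I)$ is independent of $X$, and $\beta^{*\top}\Sigma\beta^*\le\Gamma\sigma^2$.

The dimension $p$ is arbitrary. A bound on the signal-to-noise ratio is also assumed in [29]. All estimators below are equivariant under rotations, so we take $\Sigma=\mathrm{diag}(\lambda_1,\dots,\lambda_p)$ with $\lambda_1\ge\dots\ge\lambda_p$.

Let $\widehat\Sigma=X^\top X/n$ have rank $d$, positive eigenvalues $\hat\lambda_1\ge\dots\ge\hat\lambda_d$ and eigenvectors $v_i$. Set $\hat\lambda_i=0$ for $i>d$. Under Assumption 1, almost surely $d=\min(n,p)$ and the positive eigenvalues are distinct. In this basis the observations are

$$
z_i=\frac{\langle v_i,X^\top y\rangle}{n\hat\lambda_i^{1/2}}=\mu_i+\xi_i,\qquad \mu_i=\hat\lambda_i^{1/2}\langle v_i,\beta^*\rangle,\qquad i\le d .
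$$

Given $X$, the $\xi_i$ are independent $\mathcal N(0,\sigma^2/n)$.

**Notation.** We write $\|v\|_A^2=v^\top Av$, and $\|\cdot\|$ for the Euclidean and operator norms. The letters $c,C$ denote positive constants that depend at most on $\Gamma$ and may differ between occurrences.

### 2.2. Principal components and Krylov algorithms

For $1\le r\le d$, the PCR estimator is

$$
\hat\beta_r=\sum_{i\le r}\hat\lambda_i^{-1/2}z_iv_i .
$$

We write $\hat\beta^{(b)}$ for the same sum taken over $\{i:\hat\lambda_i\ge b\}$. The Krylov space is

$$
\mathcal K_k=\mathrm{span}\{X^\top y,\ \widehat\Sigma X^\top y,\dots,\widehat\Sigma^{k-1}X^\top y\}.
$$

It contains the $k$-th iterate of gradient descent with any step sizes and momentum, of conjugate gradients and of PLS, when started at zero. It also contains the cross-validated Krylov estimators of [21].

Let $\tilde\lambda_1\ge\tilde\lambda_2\ge\dots>0$ and $\tilde v_1,\tilde v_2,\dots$ be the eigenvalues and orthonormal eigenvectors of the compression of $\widehat\Sigma$ to $\mathcal K_k$. These are the *Ritz values* and *Ritz vectors*. With $\tilde z_i=\langle\tilde v_i,X^\top y\rangle/(n\tilde\lambda_i^{1/2})$, the *hybrid estimator* is

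$$
\hat\beta_{k,m}=\sum_{i\le m}\tilde\lambda_i^{-1/2}\tilde z_i\tilde v_i,\qquad 0\le m\le\dim\mathcal K_k .
$$

It is PCR with $m$ components on the design projected onto the first $k$ PLS directions. In exact arithmetic, the Lanczos process yields all these estimators from $O(k)$ products with $X$ and $X^\top$ and one tridiagonal eigenproblem of size at most $k$.

### 2.3. Key quantities

Let $P=\sum_{i\le r}v_iv_i^\top$. The risk of PCR is $\mathcal R_r=\mathbb E\|\hat\beta_r-\beta^*\|_\Sigma^2=\mathcal B+\mathcal V$, where

$$
\mathcal B=\mathbb E\|(I-P)\beta^*\|_\Sigma^2,\qquad 
\mathcal V=\frac{\sigma^2}{n}\,\mathbb E\sum_{i\le r}\frac{v_i^\top\Sigma v_i}{\hat\lambda_i}.
$$

We compare it with

$$
\mathcal L_k=\mathbb E\min_{\beta\in\mathcal K_k}\|\beta-\beta^*\|_\Sigma^2
\quad\le\quad
\mathcal H_k=\mathbb E\min_{m}\|\hat\beta_{k,m}-\beta^*\|_\Sigma^2 .
$$

Our lower bounds concern $\mathcal L_k$ and our upper bounds concern $\mathcal H_k$. Corollary 4.6 replaces the oracle choice of $m$ by validation.

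**Definition 2.1.** The *critical level* of the design is

$$
\kappa=\inf\Big\{s>0:\ \sum_{j\le p}\min(1,\lambda_j/s)\le n/4\Big\}.
$$

If $p\le n/4$, then $\kappa=0$. Otherwise $\kappa>0$ and the defining inequality is an equality. This level plays the role of the implicit regularization in the theory of benign overfitting [4, 26].

## 3. Hybrid estimator and polynomial smoothing of the cut-off

The first result holds for every $X$ and $y$. It bounds the distance between the hybrid estimator and PCR by the energy of the data in a narrow band of eigenvalues.

**Theorem 3.1.** There is a numerical constant $C_0$ with the following property. Let $0<a<b$ with $\gamma=(b-a)/b\le1/2$, and let $1\le r,k\le n$. Assume one of the following:

1. at most $r$ eigenvalues of $\widehat\Sigma$ exceed $b$, and $k\ge C_0(r+\sqrt{r/\gamma})\log n$;
2. $k\ge C_0\gamma^{-1}(1+\hat\lambda_1/b)^{1/2}\log n$.

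If $m$ is the number of Ritz values that are at least $t=(a+b)/2$, then

$$
\|\hat\beta_{k,m}-\hat\beta^{(b)}\|_{\widehat\Sigma+bI}^2\le C\sum_{a<\hat\lambda_i<b}z_i^2+Cn^{-3}\|y\|^2 .
$$

*Proof.* Let $N$ be the set of all positive eigenvalues and all Ritz values. Call a function $e$ on $N$ *negligible* if $(1+b/x)e(x)^2\le Cn^{-2}$ on $N$. Put $\delta=n^{-2}$.

*Step 1: two polynomial filters.* Let $(u,v)$ be $(a,t)$ or $(t,b)$. We construct a polynomial $R$ of degree at most $k$ such that

$$
|R-1|\le2\delta\ \text{ on }[0,u],\qquad |R|\le2\ \text{ on }[0,b],\qquad |R|\le2\delta\ \text{ on }N\cap[v,\infty). \tag{1}
$$

Under condition 2, take the polynomial of Lemma A.1(ii) with $L=\max(b,\hat\lambda_1)$.

Under condition 1, put $w=\min(1,r\gamma)\ge\gamma$ and $L=b(1+w)$. Let $S$ be the polynomial of Lemma A.1(ii). Since $L-u\le2bw$, its degree is at most $C\sqrt{r/\gamma}\log n$.

Let $U(x)=T_\ell(2x/b-1)$, where $T_\ell$ is the Chebyshev polynomial of degree $\ell=\lceil w^{-1/2}\log(8r/\delta)\rceil$. Then $|U|\le1$ on $[0,b]$, $U$ increases on $[b,\infty)$, and $U(L)\ge e^{\ell\sqrt w}/2\ge4r/\delta$. Define

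$$
R(x)=S(x)\prod_{x'\in N,\ x'>L}\Big(1-\frac{U(x)}{U(x')}\Big).
$$

By Cauchy interlacing, at most $r$ Ritz values exceed $L$, so there are at most $2r$ factors. The product lies in $[1-\delta,1+\delta]$ on $[0,b]$, lies in $[0,1]$ on $[b,L]$, and vanishes on $N\cap(L,\infty)$. This gives (1). Its degree is at most $2r\ell\le C(r+\sqrt{r/\gamma})\log n$.

In both cases set $\varphi=R(0)-R$. Then $\varphi(0)=0$, $|\varphi|\le4$ on $[0,b]$, and $|\varphi|\le4\delta$ on $[0,u]$. Markov's polynomial inequality gives $|\varphi(x)|\le8k^2\delta x/u$ on $[0,u]$. As $u\ge b/2$, it follows that $(1+b/x)\varphi(x)^2\le80k^2\delta^2\le 80n^{-2}$ on $(0,u]$. Hence $\varphi-\mathbf 1_{[v,\infty)}$ is negligible outside $(u,v)$. Denote the two polynomials by $\varphi_-$, for $(a,t)$, and $\varphi_+$, for $(t,b)$.

*Step 2: transfer between the two spectra.* For a function $f$ on $N$, put

$$
[f]=\sum_if(\hat\lambda_i)\hat\lambda_i^{-1/2}z_iv_i,\qquad 
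[f]^\sim=\sum_if(\tilde\lambda_i)\tilde\lambda_i^{-1/2}\tilde z_i\tilde v_i .
$$

Write $\|\cdot\|_b=\|\cdot\|_{\widehat\Sigma+bI}$. Then $\|[f]\|_b^2=\sum_i(1+b/\hat\lambda_i)f(\hat\lambda_i)^2z_i^2$, and likewise for $[f]^\sim$. Bessel's inequality bounds both $\sum z_i^2$ and $\sum\tilde z_i^2$ by $\|y\|^2/n$. A negligible function therefore contributes at most $\epsilon_0=Cn^{-3/2}\|y\|$ to either norm.

The powers of order below $k$ of $\widehat\Sigma$ and of its compression agree on $X^\top y$. Thus $[f]=[f]^\sim$ for every polynomial $f$ of degree at most $k$ with $f(0)=0$.

The function $\mathbf 1_{[t,\infty)}-\varphi_+$ equals $\mathbf 1_{[t,\infty)}(\varphi_--\varphi_+)$ up to a negligible function. Consequently,

$$
\|\hat\beta_{k,m}-[\varphi_+]\|_b\le\|[\varphi_--\varphi_+]^\sim\|_b+\epsilon_0=\|[\varphi_--\varphi_+]\|_b+\epsilon_0 .
$$

Both $\varphi_--\varphi_+$ and $\varphi_+-\mathbf 1_{[b,\infty)}$ are bounded by $8$ on $(a,b)$ and negligible elsewhere. Since $\hat\beta^{(b)}=[\mathbf 1_{[b,\infty)}]$, the triangle inequality concludes the proof. ∎

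Theorem 3.1 is useful only if some band near the cut-off carries little energy. For a deterministic design there may be no such band (Remark E.1).

## 4. Statistical eigengap

### 4.1. Signal near the cut-off

A band just below $\hat\lambda_r$ carries little signal, because that signal is part of the bias of PCR. It may carry a lot of noise. A band just above $\hat\lambda_r$ contains at most $r$ noise coordinates, but it may carry a lot of signal. The next result shows that these two difficulties do not occur together.

Let $\Omega$ be the concentration event defined in Appendix B, which has probability at least $1-3e^{-n/32}$. Put $G=\Omega\cap\{\hat\lambda_r\ge16\kappa\}$.

**Proposition 4.1.** Let Assumption 1 hold, let $0<\gamma\le1/4$, and let $M\ge\max(r,32\log n)$ be an integer. With $E=\{\hat\lambda_{r+M}\ge(1-\gamma)\hat\lambda_r\}$,

$$
\mathbb E\Big[\mathbf 1_{G\cap E}\sum_{\hat\lambda_r\le\hat\lambda_i\le(1+\gamma)\hat\lambda_r}\mu_i^2\Big]\le C\Big(1+\frac{n\gamma^2}{M}\Big)\mathcal R_r+\frac{C\sigma^2}{n}.
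$$

The proof is in Appendix C. Take $M\asymp r$ and $\gamma\asymp\sqrt{r/n}$. On $E$, the band above the cut-off has energy of the order of the risk. Off $E$, the band below contains only $O(r)$ eigenvalues. This is the sense in which there is always a gap of order $\sqrt{r/n}$.

### 4.2. Related work

Polynomial approximations of a step function underlie the PCR algorithms of [2, 13]. Placing roots at outlying eigenvalues is a standard device for conjugate gradients [3], and the exactness used in Step 2 is the basic property of Lanczos approximations of matrix functions [8]. Gap-free Krylov methods for low-rank approximation [22, 24] use about $r/\sqrt\gamma$ products, up to logarithms, to approximate a whole subspace at relative accuracy $\gamma$. Theorem 3.1 needs about $r+\sqrt{r/\gamma}$, because regression requires only one projected vector. None of those works determines the value of $\gamma$ needed for prediction.

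On the statistical side, Appendix B uses the head and tail decomposition of [4, 26]. Sign symmetry, and the comparison with the bias of the minimum-norm interpolator, appear in [29]. The Cramér–Rao argument along rotations follows the equivariance approach of Wahl [28]. Proposition 4.1 starts from the classical eigenvector equation for bordered matrices [14]. Lemma A.2 is a relative perturbation bound in the spirit of [18].

### 4.3. Optimality result

We begin with the limits of all Krylov methods.

**Theorem 4.2 (Lower bound).** There are numerical constants $c,C,n_0$ such that the following holds for $n\ge n_0$ and $\log n\le r\le cn$. In each case below there is an instance that satisfies Assumption 1 with $\Gamma=1$, has $\mathcal R_r\le C\sigma^2r/n$, and has the stated property.

(a) If $r\le k\le c(nr)^{1/4}$, then $\lambda_1\le2\lambda_r$ and

$$
\mathcal L_k\ge c\,\frac{\sqrt{nr}}{k^2}\cdot\frac{\sigma^2r}{n}.
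$$

(b) If $k\le r/2$, then $\mathcal L_k\ge c\sigma^2$.

The hybrid estimator attains these limits up to logarithms.

**Theorem 4.3 (Upper bound).** There is a numerical constant $C_1$ such that, under Assumption 1, the following holds for all $1\le r\le\min(n,p)$ and $k\le n$. Put $\chi=\lambda_1/\lambda_r$.

(a) If $k\ge C_1r\log n$, then

$$
\mathcal H_k\le C\Big(1+\frac{\log n}{r}+\frac{\sqrt{nr}\,\log^2n}{k^2}\Big)\mathcal R_r .
$$

(b) If $k\ge C_1\sqrt\chi\log n$, then

$$
\mathcal H_k\le C\Big(1+\frac{\log n}{r}+\sqrt{\frac{\chi n}{r}}\,\frac{\log n}{k}\Big)\mathcal R_r .
$$

Theorem 4.3 is proved in Appendix D and Theorem 4.2 in Appendix E. Since $\mathcal H_k$ does not depend on $r$, one run competes with all admissible ranks at once. The factor in part (a) does not involve $\Sigma$ or $p$.

### 4.4. Consequences for the number of iterations

**Corollary 4.4.** If $\log n\le r\le\min(n,p)$ and $k=\min\{n,\lceil C_1(r+(nr)^{1/4})\log n\rceil\}$, then $\mathcal H_k\le C\mathcal R_r$ under Assumption 1.

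Conversely, for each $\Lambda\ge1$ there is $c_\Lambda>0$ with the following property. Suppose that $n\ge n_0$, that $\log n\le r\le c_\Lambda n$, and that $\mathcal L_k\le\Lambda\mathcal R_r$ on every instance with $\Gamma=1$ and $p\ge r$. Then

$$
k\ge c_\Lambda\big(r+(nr)^{1/4}\big).
$$

*Proof.* If $k<n$, apply Theorem 4.3(a). If $k=n$, then almost surely $\mathcal K_n$ is the row space of $X$, and $\hat\beta_{n,r}=\hat\beta_r$.

For the converse, Theorem 4.2(b) forces $k>r/2$. Put $k'=\max(k,r)\le2k$, so that $\mathcal L_{k'}\le\mathcal L_k$. By Theorem 4.2(a), either $k'>c(nr)^{1/4}$ or $\Lambda\ge c\sqrt{nr}/k'^2$. ∎

**Corollary 4.5.** Let $n\ge n_0$. Let $\varrho(n,k)$ be the supremum of $\mathcal L_k/\mathcal R_r$ over all $r\ge\log n$ and all instances with $\Gamma=1$ and $\lambda_1\le2\lambda_r$. For $2C_1\log n\le k\le cn^{1/3}$,

$$
c\sqrt{n/k^3}\le\varrho(n,k)\le C\sqrt{n/k^3}\,\log^{3/2}n .
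$$

For $2C_1n^{1/3}\log n\le k\le n$, we have $\varrho(n,k)\le C$. The same bounds hold with $\mathcal H_k$ in place of $\mathcal L_k$.

*Proof.* The lower bound is Theorem 4.2(a) with $r=k$. For the upper bounds, use Theorem 4.3(a) if $r\le k/(C_1\log n)$ and Theorem 4.3(b) otherwise. Both give a ratio of at most $C(1+\sqrt{n/k^3}\log^{3/2}n)$. ∎

**Corollary 4.6.** Let $n_0\le n$ and $k\le n$. If $\hat m$ minimizes the squared error of $\hat\beta_{k,m}$ on an independent sample of size $n$, then

$$
\mathbb E\|\hat\beta_{k,\hat m}-\beta^*\|_\Sigma^2\le C\mathcal H_k+C\sigma^2\frac{\log n}{n}.
$$

This rule needs no knowledge of $\Sigma$, $\sigma$ or $r$. The proof, a standard hold-out argument, is in Appendix F.

## 5. Conclusion

Matching the out-of-sample risk of rank-$r$ PCR takes $r+(nr)^{1/4}$ Krylov steps in the worst case, up to a factor $\log n$. PLS followed by PCR achieves this on every instance. The required spectral resolution is set by the sample size, whatever the spacing of the eigenvalues.

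Some questions remain. We do not know whether the logarithm in the number of steps, or the factor $(\log n)/r$ for $r<\log n$, can be removed. The lower bound covers all estimators in $\mathcal K_k$, but not algorithms that apply $X$ to arbitrary vectors. The analysis also assumes Gaussian data and exact arithmetic.

## Appendix A. Useful results

We use the following published facts.

**Gaussian matrices** [10, 27]. Let $Z$ be an $n\times h$ standard Gaussian matrix. If $h\le n$, all its singular values lie in $[\sqrt n-\sqrt h-u,\sqrt n+\sqrt h+u]$ with probability at least $1-2e^{-u^2/2}$. For any $h$ and $A\succeq0$, with probability at least $1-e^{-u^2/2}$,

$$
\|ZA^{1/2}\|\le(\operatorname{tr}A)^{1/2}+\|A\|^{1/2}(\sqrt n+u).
$$

If $n>h+1$, then $\mathbb E(Z^\top Z)^{-1}=I/(n-h-1)$.

**Sample covariances** [20]. Let $\widehat A$ be the sample covariance of $n$ independent $\mathcal N(0,A)$ vectors. For $u\ge1$ and $\Delta=\operatorname{tr}A+u\|A\|$, with probability at least $1-e^{-u}$,

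$$
\|\widehat A-A\|\le C\big(\sqrt{\|A\|\Delta/n}+\Delta/n\big). \tag{2}
$$

**Polynomial inequalities** [7, Chapter 5]. A polynomial $f$ of degree $k$ satisfies $\max_{[0,u]}|f'|\le2k^2u^{-1}\max_{[0,u]}|f|$ (Markov). A trigonometric polynomial $g$ of degree $k$ satisfies $\|g'\|_\infty\le k\|g\|_\infty$ (Bernstein). If $|g|\le1$ outside a subset of the circle of measure $s\le\pi/2$, then $\|g\|_\infty\le e^{4ks}$ (Remez).

We also use the Fejér kernel

$$
J_q(\theta)=\Big(\frac{\sin(q\theta/2)}{q\sin(\theta/2)}\Big)^2 .
$$

It is a trigonometric polynomial of degree $q-1$. It satisfies $J_q(\theta)\le\min\{1,(\pi/(q\theta))^2\}$ for $|\theta|\le\pi$, and $J_q(\theta)\ge0.9$ for $|\theta|\le1/q$.

**Lemma A.1 (Smoothed step).** Let $0<\delta\le1/2$.

(i) For $0\le\theta'<\theta''\le\pi$, there is an even trigonometric polynomial $S$ of degree at most $C\log(1/\delta)/(\theta''-\theta')$ with $0\le S\le1$, $S\ge1-\delta$ on $[0,\theta']$, and $S\le\delta$ on $[\theta'',\pi]$.

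(ii) For $0\le u<v\le L$, there is a polynomial $S$ of degree at most $C\log(1/\delta)\sqrt{v(L-u)}/(v-u)$ with $0\le S\le1$ on $[0,L]$, $S\ge1-\delta$ on $[0,u]$, and $S\le\delta$ on $[v,L]$.

*Proof.* (i) Put $\Delta=(\theta''-\theta')/2$ and $q=\lceil10/\Delta\rceil$. The integral of $J_q^\ell$ over the circle is at least $2\cdot0.9^\ell/q$. Its integral over $\Delta\le|\theta|\le\pi$ is at most $2\Delta10^{-\ell}$. The ratio is at most $12\cdot9^{-\ell}$, which is at most $\delta$ for some $\ell\le C\log(1/\delta)$. Normalize $J_q^\ell$ to have integral one, and convolve it with the indicator of $\{|\theta|\le\theta'+\Delta\}$.

(ii) Substitute $x=L\sin^2(\theta/2)$ in (i), and use $dx/d\theta=\sqrt{x(L-x)}\le\sqrt{v(L-u)}$ on $[u,v]$. ∎

**Lemma A.2.** Let $A,\Delta$ be symmetric matrices with $A$ invertible. Put $B=|A|^{-1/2}\Delta|A|^{-1/2}$ and assume $\eta=\|B\|\le1/2$. Then $A+\Delta$ is invertible, and the projectors onto the positive eigenspaces of $A+\Delta$ and $A$ differ by at most $\eta$ in norm. In particular, they have equal ranks.

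*Proof.* For real $t$, let $R_t=(A+\mathrm itI)^{-1}$. Since $\||A|R_t\|\le1$, the matrix $A+\Delta+\mathrm itI$ is invertible and

$$
(A+\Delta+\mathrm itI)^{-1}-R_t=-R_t|A|^{1/2}\,B(I+|A|R_tB)^{-1}\,|A|^{1/2}R_t .
$$

The middle factor has norm at most $2\eta$. The difference of the projectors is $1/(2\pi)$ times the integral of the left side over $t\in\mathbb R$. Conclude by Cauchy–Schwarz and $\int\||A|^{1/2}R_tx\|^2dt=\pi\|x\|^2$. ∎

## Appendix B. Handling the bias and variance

In Appendices B–D we write $\beta=\beta^*$. Let $H=\{j:\lambda_j>\kappa\}$ and let $T$ be its complement. Then $|H|\le n/4$ and $\operatorname{tr}\Sigma_T\le n\kappa/4$. Subvectors are padded with zeros where needed.

Let $\Omega$ be the event that the singular values of $X_H\Sigma_H^{-1/2}/\sqrt n$ lie in $[1/4,2]$ and that $\|X_T\|^2\le4n\kappa$. By Appendix A, $\mathbb P(\Omega^c)\le3e^{-n/32}$. Splitting $Xv=X_Hv_H+X_Tv_T$ shows that, on $\Omega$,

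$$
\widehat\Sigma\preceq8\Sigma+8\kappa I,\qquad \Sigma\preceq32\widehat\Sigma+129\kappa I . \tag{3}
$$

In particular, on $\Omega$,

$$
v_i^\top\Sigma v_i\ge\hat\lambda_i/16\quad\text{whenever }\hat\lambda_i\ge16\kappa . \tag{4}
$$

**Sign symmetry.** Changing the sign of a column of $X$ preserves the law of $X$, the event $\Omega$ and all $\hat\lambda_i$. It conjugates every spectral function of $\widehat\Sigma$ by a diagonal sign matrix. Hence the expected quadratic forms in $\beta$ that appear below have no cross terms $\beta_i\beta_j$ with $i\ne j$. For example, $\mathcal B=\sum_j\beta_j^2\mathcal B_j$ with

$$
\mathcal B_j=\lambda_j\mathbb E(1-P_{jj})^2+\sum_{i\ne j}\lambda_i\mathbb EP_{ij}^2 . \tag{5}
$$

Define $F=\sum_j\lambda_j\beta_j^2\min(1,\kappa/\lambda_j)^2$.

**Lemma B.1.** We have $\mathcal R_r\ge\frac12\min(\|\beta\|_\Sigma^2,\sigma^2/n)$ and $F\le C\mathcal R_r$.

*Proof.* Put $f_j=\mathbb EP_{jj}$. From $P_{jj}^2\le(\widehat\Sigma^+P)_{jj}\widehat\Sigma_{jj}$ and Cauchy–Schwarz, we get $f_j^2\le\lambda_j\mathbb E(\widehat\Sigma^+P)_{jj}$. Therefore

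$$
\mathcal V\ge\frac{\sigma^2}{n}\sum_jf_j^2 . \tag{6}
$$

With (5), this gives

$$
\mathcal R_r\ge\sum_j\Big[\lambda_j\beta_j^2(1-f_j)^2+\frac{\sigma^2}{n}f_j^2\Big]\ge\frac12\sum_j\min\Big(\lambda_j\beta_j^2,\frac{\sigma^2}{n}\Big),
$$

which implies the first claim. For the second, assume $\kappa>0$ and let $I_0=\{i:\lambda_i>\kappa/32\}$.

*Case 1: $|I_0|\le n/8$.* Fix $j$. The numbers $32\lambda_i/\kappa$, for $i\notin I_0\cup\{j\}$, lie in $[0,1]$. By Definition 2.1 their sum is at least $4n-1\ge3n$. So they dominate a convex combination of indicator vectors of sets of size $3n$.

Let $x_j$ be the $j$-th column of $X$, and let $X_{-j}$ be $X$ without it. Convexity of the trace of the inverse gives

$$
\mathbb E\operatorname{tr}(X_{-j}X_{-j}^\top)^{-1}\le\frac{32}{\kappa}\cdot\frac{n}{2n-1}\le\frac{32}{\kappa}.
$$

The projector $I-P$ dominates the projector onto $\ker X$. By the Sherman–Morrison formula and Jensen's inequality,

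$$
1-f_j\ge\mathbb E\frac1{1+x_j^\top(X_{-j}X_{-j}^\top)^{-1}x_j}\ge\frac1{1+32\lambda_j/\kappa}.
$$

Now (5) gives $\mathcal B\ge F/33^2$.

*Case 2: $|I_0|>n/8$.* If at least $n/16$ indices have $f_i>1/4$, then (6) gives $\mathcal V\ge\sigma^2/256$, while $F\le\Gamma\sigma^2$. Otherwise $I_1=\{i\in I_0:f_i\le1/4\}$ has at least $n/16$ elements.

Let $O_\theta$ be the rotation by $\theta$ in the coordinate plane $(i,j)$. Under the covariance $O_\theta\Sigma O_\theta^\top$, the mean of $P$ is $O_\theta\,\mathrm{diag}(f)\,O_\theta^\top$. Its $(i,j)$ entry has derivative $\pm(f_i-f_j)$ at $\theta=0$. The score at $\theta=0$ is $\pm n\widehat\Sigma_{ij}(\lambda_i^{-1}-\lambda_j^{-1})$. As $P$ is bounded, we may differentiate under the integral, and Cauchy–Schwarz gives

$$
(f_i-f_j)^2\le\frac{n(\lambda_i-\lambda_j)^2}{\lambda_i\lambda_j}\,\mathbb EP_{ij}^2 .
$$

If $f_j>1/2$ and $i\in I_1$, it follows that

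$$
\lambda_i\mathbb EP_{ij}^2\ge\frac{\lambda_j}{16n}\min(1,\lambda_i/\lambda_j)^2 .
$$

Summing over $I_1$ gives $\mathcal B_j\ge c\lambda_j\min(1,\kappa/\lambda_j)^2$. If $f_j\le1/2$, then $\mathcal B_j\ge\lambda_j/4$. Hence $\mathcal B\ge cF$. ∎

Put $W=\|\beta_T\|_{\widehat\Sigma}^2+F$. Then $\mathbb EW\le2F\le C\mathcal R_r$.

**Lemma B.2.** The following hold on $\Omega$.

(i) $\sum_i\mu_i^2\kappa^2/(\hat\lambda_i+\kappa)^2\le CW$.

(ii) Let $\Pi$ be the projector onto the span of some of the $v_i$ with $\hat\lambda_i\ge\kappa$, and let $u=(I-\Pi)\beta$. Then $\|u\|_{\widehat\Sigma}^2\le C(\|u\|_\Sigma^2+W)$ and $\|u\|_\Sigma^2\le C(\|u\|_{\widehat\Sigma}^2+W)$.

*Proof.* If $\kappa=0$, use (3). Assume $\kappa>0$.

(i) The sum equals $\kappa^2\|(\widehat\Sigma+\kappa I)^{-1}\beta\|_{\widehat\Sigma}^2$. This is at most

$$
2\|\beta_T\|_{\widehat\Sigma}^2+2\kappa^2\beta_H^\top(\widehat\Sigma+\kappa I)^{-1}\beta_H .
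$$

By (3), $(\widehat\Sigma+\kappa I)^{-1}\preceq129\,\Sigma^{-1}$, which proves (i).

(ii) We have $(\Pi\beta)_T=X_T^\top X\widehat\Sigma^+\Pi\beta/n$. Hence, by (i),

$$
\kappa\|(\Pi\beta)_T\|^2\le4\kappa^2\sum_{\hat\lambda_i\ge\kappa}\mu_i^2/\hat\lambda_i^2\le CW .
$$

Thus $\|u_T\|_\Sigma^2+\|u_T\|_{\widehat\Sigma}^2\le CW$. On $\Omega$, the norms $\|u_H\|_\Sigma$ and $\|u_H\|_{\widehat\Sigma}$ agree within a factor of four. The triangle inequality gives both claims. ∎

From (4) and Lemma B.2(ii) with $\Pi=P$, we obtain

$$
\frac{\sigma^2r}{n}\,\mathbb P(G)\le16\,\mathcal V,\qquad 
\mathbb E\Big[\mathbf 1_G\sum_{i>r}\mu_i^2\Big]=\sum_j\beta_j^2\,\mathbb E\big[\mathbf 1_G\|(I-P)e_j\|_{\widehat\Sigma}^2\big]\le C\mathcal R_r . \tag{7}
$$

## Appendix C. Proof of Proposition 4.1

We may assume $r+M\le d$, since $E$ is empty otherwise. Put $s=\hat\lambda_r$ and $h_0=\mathbf 1_{[0,s)}$, so that $h_0(\widehat\Sigma)=I-P$. Define the smoothed residual filter $h$ to be $1$ on $[0,s]$, $0$ on $[(1+2\gamma)s,\infty)$, and linear in between.

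Since $h\ge1/2$ on $[s,(1+\gamma)s]$, sign symmetry bounds the expectation in the proposition by

$$
4\sum_j\beta_j^2\,\mathbb E\big[\mathbf 1_{G\cap E}\|h(\widehat\Sigma)e_j\|_{\widehat\Sigma}^2\big]. \tag{8}
$$

We fix $j$ and compare $h$ with $h_0$.

### C.1. Removing one column

Let $\sqrt{\nu_1}>\sqrt{\nu_2}>\cdots$ be the positive singular values of $X_{-j}/\sqrt n$, with left and right singular vectors $q_i$ and $u_i$. There are at least $d-1$ of them. View $u_i$ as a vector of $\mathbb R^p$ with $j$-th coordinate zero. Write

$$
w_i=\langle q_i,x_j\rangle/\sqrt n=\sqrt{\lambda_j/n}\,\zeta_i .
$$

Given $X_{-j}$, the $\zeta_i$ are independent standard normal variables. Direct multiplication gives

$$
(\widehat\Sigma-\nu_iI)u_i=\sqrt{\nu_i}\,w_ie_j . \tag{9}
$$

Almost surely no $\nu_i$ is an eigenvalue of $\widehat\Sigma$. Indeed, by (9) a corresponding eigenvector would have $j$-th coordinate zero. It would then be a multiple of $u_i$, which contradicts (9). The interlacing $\hat\lambda_i>\nu_i>\hat\lambda_{i+1}$ is therefore strict.

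Let $\omega$ be the spectral probability measure of $\widehat\Sigma$ at $e_j$, including its mass at zero. For a function $f$, put $f[x,\nu]=(f(x)-f(\nu))/(x-\nu)$. Since $u_i\perp e_j$, equation (9) gives

$$
\langle u_i,f(\widehat\Sigma)e_j\rangle=\langle u_i,(f(\widehat\Sigma)-f(\nu_i)I)e_j\rangle=\sqrt{\nu_i}\,w_i\int f[x,\nu_i]\,d\omega(x).
$$

For monotone $f$, define

$$
m(f)=\int f\,d\omega,\qquad d_i(f)=\nu_i\int|f[x,\nu_i]|\,d\omega(x).
$$

The vector $f(\widehat\Sigma)e_j-m(f)e_j$ has $j$-th coordinate zero. Hence

$$
Q(f):=\|f(\widehat\Sigma)e_j-m(f)e_j\|_{\widehat\Sigma}^2=\frac{\lambda_j}{n}\sum_i\zeta_i^2\,d_i(f)^2 . \tag{10}
$$

This identity holds pathwise, so $f$ may depend on $X$.

### C.2. Comparing the two residual filters

All differences between $h$ and $h_0$ are controlled by

$$
\alpha=\int_{x\ge s}\frac{s}{x-s+\gamma s}\,d\omega(x).
$$

**(a) The mean.** The integrand is at least $1/(3\gamma)$ on $[s,(1+2\gamma)s]$. Thus $m(h)\le m(h_0)+3\gamma\alpha$.

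**(b) Indices $i\ge r$.** Here $\nu_i<s$, and $|h[x,\nu_i]|\le|h_0[x,\nu_i]|$ for all $x$. Thus $d_i(h)\le d_i(h_0)$.

**(c) Indices $i<r$.** Here $\nu_i>s$. For $x<s$ we again have $|h[x,\nu_i]|\le|h_0[x,\nu_i]|$. For $x\ge s$, convexity of $h$ on $[s,\infty)$ gives

$$
|h[x,\nu_i]|\le\frac1{\max(2\gamma s,\ x-s,\ \nu_i-s)} .
$$

If $\nu_i\le2s$, this implies $\nu_i|h[x,\nu_i]|\le3s/(x-s+\gamma s)$. If $\nu_i>2s$, the divided difference vanishes unless $x<(1+2\gamma)s$. In that case $\nu_i|h[x,\nu_i]|\le2\le3s/(x-s+\gamma s)$. Thus $d_i(h)\le d_i(h_0)+3\alpha$.

**(d) The cluster.** On $E$, interlacing gives $\nu_i\in[(1-\gamma)s,s)$ for $r\le i<r+M$. For these indices,

$$
d_i(h_0)=\nu_i\int_{x\ge s}\frac{d\omega(x)}{x-\nu_i}\ge\frac34\,\alpha .
$$

### C.3. Taking expectations

Let $\Omega_j$ be the event

$$
\sum_{i=r}^{r+M-1}\zeta_i^2\ge\frac M2,\qquad\sum_{i<r}\zeta_i^2\le2M,\qquad\widehat\Sigma_{jj}\le2\lambda_j .
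$$

The index sets are deterministic and $M\ge\max(r,32\log n)$. Chi-square tail bounds give $\mathbb P(\Omega_j^c)\le Cn^{-2}$.

On $E\cap\Omega_j$, (d) and (10) imply $\lambda_j\alpha^2\le4(n/M)Q(h_0)$. Using (a)–(c), we get

$$
\begin{aligned}
\|h(\widehat\Sigma)e_j\|_{\widehat\Sigma}^2&\le4\lambda_jm(h)^2+2Q(h)\\
&\le C\big[\lambda_jm(h_0)^2+Q(h_0)+\lambda_j\alpha^2(\gamma^2+M/n)\big]\\
&\le C(1+n\gamma^2/M)\big[\lambda_jm(h_0)^2+Q(h_0)\big].
\end{aligned}
$$

On the same event, $m(h_0)=1-P_{jj}$ and

$$
Q(h_0)\le2\|(I-P)e_j\|_{\widehat\Sigma}^2+4\lambda_j(1-P_{jj})^2 .
$$

By (5) and (7), the events $\Omega_j$ contribute at most $C(1+n\gamma^2/M)\mathcal R_r$ to (8).

On $\Omega_j^c$ use $\|h(\widehat\Sigma)e_j\|_{\widehat\Sigma}^2\le\widehat\Sigma_{jj}$. Cauchy–Schwarz gives $\mathbb E[\widehat\Sigma_{jj}\mathbf 1_{\Omega_j^c}]\le C\lambda_j/n$. These events contribute at most $C\|\beta\|_\Sigma^2/n\le C\sigma^2/n$. ∎

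## Appendix D. Proof of Theorem 4.3

If $\|\beta\|_\Sigma^2\le\sigma^2/n$, the choice $m=0$ and Lemma B.1 give $\mathcal H_k\le2\mathcal R_r$. Otherwise $\mathcal R_r\ge\sigma^2/(2n)$, and terms of order $\sigma^2/n$ can be absorbed. In particular, on $\Omega^c$ we take $m=0$.

**Choice of the band.** Put $\gamma=C_2r\log^2n/k^2$ in part (a), and $\gamma=C_2\sqrt\chi\log n/k$ in part (b). Here $C_2$ is a large numerical constant, and $C_1$ is then chosen large enough to ensure $\gamma\le1/4$. Let

$$
M=\big\lceil\max\{r,\ 32\log n,\ \gamma\sqrt{nr}\}\big\rceil ,
$$

let $s=\hat\lambda_r$, and let $E$ be as in Proposition 4.1. On $\Omega$ define

$$
(a,b)=\begin{cases}((1-\gamma)s,\ s)&\text{on }G\setminus E,\\ (s,\ (1+\gamma)s)&\text{on }G\cap E,\\ (16\kappa,\ 32\kappa)&\text{on }\Omega\setminus G.\end{cases}
$$

In all cases $\gamma/2\le(b-a)/b\le1/2$ and $b\ge\max(\hat\lambda_r,16\kappa)$. So at most $r$ eigenvalues exceed $b$. By (3), $\lambda_r\le41b$ and $\hat\lambda_1\le8\lambda_1+8\kappa$, so $\hat\lambda_1/b\le C\chi$.

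For $C_2$ and $C_1$ large, Theorem 3.1 therefore applies, through condition 1 in part (a) and condition 2 in part (b). Since (3) gives $\Sigma\preceq32(\widehat\Sigma+bI)$, we obtain an index $m$ with

$$
\|\hat\beta_{k,m}-\beta\|_\Sigma^2\le2\|\hat\beta^{(b)}-\beta\|_\Sigma^2+C\sum_{a<\hat\lambda_i<b}z_i^2+Cn^{-3}\|y\|^2 . \tag{11}
$$

The last term has expectation at most $C\sigma^2/n^2$. We bound the other two on each event, using $\mathbb E[z_i^2\mid X]=\mu_i^2+\sigma^2/n$.

**On $G\setminus E$.** Here $\hat\beta^{(b)}=\hat\beta_r$, and the band contains only indices with $r<i<r+M$. By (7), the contribution is at most

$$
C\mathcal R_r+C\frac{\sigma^2M}{n}\mathbb P(G)\le C\frac Mr\mathcal R_r .
$$

**On $G\cap E$.** Here

$$
\|\hat\beta^{(b)}-\hat\beta_r\|_\Sigma^2\le C\sum_{s\le\hat\lambda_i<b}z_i^2 ,
$$

and this sum has at most $r$ terms. By Proposition 4.1 and (7), the contribution is at most $C(1+n\gamma^2/M)\mathcal R_r$.

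**On $\Omega\setminus G$.** Every eigenvalue that is at least $16\kappa$ has index below $r$. Given $X$, the variance of $\hat\beta^{(b)}$ is thus at most that of $\hat\beta_r$. By (4), the expected noise energy in the band is at most $16$ times the conditional variance of $\hat\beta_r$.

Lemma B.2(i) gives $\sum_{\hat\lambda_i<32\kappa}\mu_i^2\le CW$. This bounds the signal in the band. By Lemma B.2(ii), the squared conditional bias of $\hat\beta^{(b)}$ is also at most $CW$. The contribution is at most $C(\mathcal V+\mathbb EW)\le C\mathcal R_r$.

Adding the three contributions gives

$$
\mathcal H_k\le C\Big(\frac Mr+\frac{n\gamma^2}{M}\Big)\mathcal R_r\le C\Big(1+\frac{\log n}{r}+\gamma\sqrt{\frac nr}\Big)\mathcal R_r .
$$

Substituting the two values of $\gamma$ proves the theorem. ∎

## Appendix E. Proof of Theorem 4.2

Take $\sigma=1$. Both constructions have $p\le n/4$, so $\kappa=0$ and $\Sigma/16\preceq\widehat\Sigma\preceq4\Sigma$ on $\Omega$. Each $\beta\in\mathcal K_k$ corresponds to a polynomial $\varphi$ of degree at most $k$, with $\varphi(0)=0$, such that

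$$
\|\beta-\beta^*\|_{\widehat\Sigma}^2=\sum_i\big(\varphi(\hat\lambda_i)z_i-\mu_i\big)^2 . \tag{12}
$$

We draw $\beta^*$ at random. The bound on $\mathcal R_r$ will hold for every draw, and the bound on $\mathcal L_k$ will hold on average. Some draw then satisfies both.

### E.1. Part (a)

Let $A\ge8$ be a large integer, fixed in Step 4. Put $\rho_0=1/28$ and $\rho=\rho_0/(8A^3)$. We then take $c$ small and $n_0$ large in terms of $A$. In particular, $r\ge\log n\ge A$. Set

$$
K=Ak,\qquad\gamma=r/K^2,\qquad D=\lceil\gamma\sqrt{nr}\rceil,\qquad\tau^2=D/n .
$$

The assumption $r\le k\le c(nr)^{1/4}$ gives

$$
D\ge\frac{r}{(Ac)^2},\qquad\frac{D}{n\gamma^2}\le2(Ac)^2,\qquad K\le\sqrt n,\qquad D\le\sqrt n . \tag{13}
$$

For real $l$, put $\theta_l=\pi l/K$ and $t_l=\cos^2(\theta_l/2)$. For integers $l$, put $j(l)=|l-2r-\frac12|+\frac12$. The eigenvalues of $\Sigma$ are the $t_l$ with integer $r<l<K$, in two families.

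- For $r<l\le2r$, the eigenvalue $t_l$ is simple. The corresponding coordinate of $\beta^*$ is $\tau U_l/j(l)$, where the $U_l$ are independent and uniform on $[-1,1]$.
- For $2r<l<K$, the eigenvalue $t_l$ has multiplicity $m_l=\lceil D/j(l)^2\rceil$. The corresponding coordinates of $\beta^*$ vanish.

Then $p\le K+2D\le n/4$, $1/2\le\lambda_r\le\lambda_1\le1$, and $\|\beta^*\|^2\le2\tau^2\le1$.

**Step 1: location of the sample spectrum.** Consider a cut $t_q$, where $q\in\{r+\frac12,\dots,K-\frac12\}$. We have

$$
|t_l-t_q|=\sin\frac{\theta_l+\theta_q}{2}\,\sin\frac{|\theta_l-\theta_q|}{2}\ge\cos\frac{\theta_l}{2}\cdot\frac rK\cdot\frac{|l-q|}{K}.
$$

Hence $t_l/|t_l-t_q|\le1/(\gamma|l-q|)$. The matrix $\Sigma|\Sigma-t_qI|^{-1}$ therefore has norm at most $2/\gamma$ and trace at most $C(D+\log K)/\gamma\le CD/\gamma$.

Apply (2) with $u=2\log n$ at each cut. With probability at least $1-1/n$, simultaneously for all $q$,

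$$
\big\||\Sigma-t_qI|^{-1/2}(\widehat\Sigma-\Sigma)|\Sigma-t_qI|^{-1/2}\big\|\le\eta:=\frac{C\tau}{\gamma}.
$$

Call this event $\Omega'$. By (13), $\eta\le\rho/2$ when $c$ is small.

On $\Omega'$, Lemma A.2 applies at every cut. Each cell $(t_{l+1/2},t_{l-1/2})$ then contains as many sample eigenvalues as the multiplicity of $t_l$. Subtracting the projectors at adjacent cuts gives $\|v_iv_i^\top-e_ie_i^\top\|\le2\eta$ for $i\le r$. Together with the bound at the cut $q=2r+\frac12$, this yields

$$
\langle v_i,e_i\rangle^2\ge\tfrac12,\quad\hat\lambda_i\ge\tfrac12\quad(i\le r),\qquad\|(I-P)\beta^*\|^2\le2\eta^2\tau^2 . \tag{14}
$$

**Step 2: risk of PCR.** By (14),

$$
\mathcal B\le2\eta^2\tau^2+\frac1n\le\frac{CD^2}{n^2\gamma^2}+\frac1n\le\frac{Cr}{n}.
$$

Let $\widehat\Sigma_{[r]}$ be the leading $r\times r$ block of $\widehat\Sigma$. Interlacing and $\|\Sigma\|\le1$ give

$$
\mathcal V\le\frac1n\mathbb E\operatorname{tr}\widehat\Sigma_{[r]}^{-1}\le\frac{2r}{n-r-1}.
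$$

**Step 3: an accurate polynomial must follow a step.** Condition on $X\in\Omega'$. Let $Z_l^2$ be the sum of the $z_i^2$ over cell $l$. We claim that

$$
\mathbb P\big(Z_l\le\rho_0\tau/j(l)^3\big)\le2\rho_0/j(l)^2 .
$$

For $l\le2r$, the single $z_i$ in the cell is affine in $U_l$. By (14), the slope is at least $\tau/(2j(l))$ in absolute value, which proves the claim. For $l>2r$, the variable $nZ_l^2$ stochastically dominates $\chi^2_{m_l}$. The claim then follows from $\mathbb P(\chi_m^2\le xm)\le\sqrt{ex}$, with $x=\rho_0^2/j(l)^4$.

These probabilities sum to at most $1/4$. By (13) and $r\ge\log n$, we also have $\max_{i\le r}|\xi_i|\le\rho\tau$ with probability at least $1-1/n$. So, with overall probability at least $1/2$, the events $\Omega$ and $\Omega'$ hold together with

$$
Z_l>\frac{\rho_0\tau}{j(l)^3}\ \text{ for all }l,\qquad\max_{i\le r}|\xi_i|\le\rho\tau,\qquad\sum_{i>r}\mu_i^2\le\rho^2\tau^2 . \tag{15}
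$$

The last inequality follows from (14) and $\hat\lambda_{r+1}\le1$.

Suppose that, on this event, some $\varphi$ makes (12) at most $\rho^2\tau^2$. For $i\le r$ we then have $|\varphi(\hat\lambda_i)-1|\,|z_i|\le2\rho\tau$. In a cell $l>2r$, the smallest value of $|\varphi(\hat\lambda_i)|$ is at most $2\rho\tau/Z_l$.

Put $g_0(\theta)=\varphi(\cos^2(\theta/2))$, an even trigonometric polynomial of degree at most $k$. We have found angles $\hat\theta_l$, for $r<l<K$, with $|\hat\theta_l-\theta_l|<\pi/(2K)$ and

$$
\big|g_0(\hat\theta_l)-\mathbf 1_{\{l\le2r\}}\big|\le\tfrac14\big(j(l)/A\big)^3 . \tag{16}
$$

**Step 4: no polynomial of degree $k$ satisfies (16).** The constants in this step do not depend on $A$. Since $j(l)/A\le1+k|\hat\theta_l-\theta_{2r}|$, the trigonometric polynomial

$$
g_1(\theta)=g_0(\theta)\,J_k(\theta-\theta_{2r})^2
$$

satisfies $|g_1(\pm\hat\theta_l)|\le C_3$ for all $l$. Here we use that $-\hat\theta_l$ is at least as far from $\theta_{2r}$ on the circle as $\hat\theta_l$ is. The degree of $g_1$ is at most $3k$.

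There are no sample angles in $(-\theta_r,\theta_r)$, so we damp $g_1$ on this arc. Let $M_1$ be the maximum of $|g_1|$ over $3\theta_r/2\le|\theta|\le\pi$. The Remez inequality gives $\|g_1\|_\infty\le e^{36k\theta_r}M_1$.

Take $S$ from Lemma A.1(i) with $\theta'=\theta_r$, $\theta''=3\theta_r/2$ and $\delta=e^{-36k\theta_r}/10$. Its degree is at most $C(k+K/r)\le Ck$, because $r\ge A$. So $g_2=(1-S)g_1$ has degree at most $C_4k$.

We have $\|g_2\|_\infty\ge0.9M_1$, whereas $|g_2|\le M_1/10$ on $[-\theta_r,\theta_r]$. The maximum of $|g_2|$ is thus attained outside this arc, and hence within $2\pi/K$ of some $\pm\hat\theta_l$. Bernstein's inequality gives

$$
\|g_2\|_\infty\le C_3+\frac{2\pi C_4}{A}\|g_2\|_\infty .
$$

For $A\ge4\pi C_4$, this implies $\|g_2\|_\infty\le2C_3$. A second application of Bernstein's inequality gives

$$
|g_2(\hat\theta_{2r})-g_2(\hat\theta_{2r+1})|\le4\pi C_3C_4/A .
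$$

On the other hand, (16) gives $g_2(\hat\theta_{2r})\ge\frac34\cdot0.9^3>\frac12$ and $|g_2(\hat\theta_{2r+1})|\le\frac14$. This is a contradiction once $A>16\pi C_3C_4$.

Thus, with probability at least $1/2$, every $\beta\in\mathcal K_k$ satisfies $\|\beta-\beta^*\|_\Sigma^2\ge\rho^2\tau^2/4$. Finally,

$$
\tau^2\ge\frac{\sqrt{nr}}{A^2k^2}\cdot\frac rn ,
$$

which proves (a).

**Remark E.1 (Deterministic designs).** Let $\log n\le r\le k\le cn$. Use the same construction with $D=\lfloor n/8\rfloor$ and a fixed matrix $X$ with $\widehat\Sigma=\Sigma$, which exists because $p\le n$. PCR is then unbiased and has risk $r/n$. Steps 3 and 4 apply with $\eta=0$ and give $\mathcal L_k\ge c$. No analogue of Theorem 4.3 therefore holds for arbitrary fixed designs.

### E.2. Part (b)

Take $p=r$, $\lambda_i=1280^{-i}$ and $\beta^*=\Sigma^{-1/2}U$, with $U$ uniform on the unit sphere. PCR is then least squares, so $\mathcal R_r=r/(n-r-1)$. On $\Omega$ we have $\hat\lambda_i/\hat\lambda_{i+1}\ge20$.

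Consider the Lagrange basis polynomials for any $k+1$ of these eigenvalues. The sum of their absolute values at zero is at most

$$
\prod_{i\ge1}(1-20^{-i})^{-1}\sum_{i\ge0}19^{-i}<2 .
$$

Since $1-\varphi(0)=1$, the inequality $|1-\varphi(\hat\lambda_i)|\le1/2$ can hold for at most $k\le r/2$ indices.

Given $X\in\Omega$, we have $\mu=BU$ for a square matrix $B$ with singular values at least $1/4$. Each row of $B$ thus has norm at least $1/4$. A coordinate of $U$ has density at most $\sqrt r$, so

$$
\mathbb P\big(|z_i|\le1/(128\sqrt r)\big)\le1/16 .
$$

By Markov's inequality, with probability at least $3/4$ this happens for at most $r/4$ indices. In that case, for every $\varphi$,

$$
\sum_i(1-\varphi(\hat\lambda_i))^2z_i^2\ge512^{-2}.
$$

Also $\|\xi\|^2\le10r/n$ with probability at least $0.9$. For $r\le cn$, the triangle inequality shows that (12) is at least $1024^{-2}$ for every $\varphi$, with probability at least $1/2$. Since $\widehat\Sigma\preceq4\Sigma$ on $\Omega$, this proves (b). ∎

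## Appendix F. Proof of Corollary 4.6

Condition on the training sample. Put $\Delta_m=\hat\beta_{k,m}-\beta^*$, let $m^*$ minimize $\|\Delta_m\|_\Sigma$, and let $\Sigma'$ be the sample covariance of the validation data. Comparing the validation errors at $\hat m$ and $m^*$ gives

$$
\|\Delta_{\hat m}\|_{\Sigma'}^2-\|\Delta_{m^*}\|_{\Sigma'}^2\le\frac{2\sigma Z}{\sqrt n}\,\|\Delta_{\hat m}-\Delta_{m^*}\|_{\Sigma'} .
$$

Here $Z$ is the maximum of the absolute values of at most $n+1$ standard normal variables. Hence

$$
\|\Delta_{\hat m}\|_{\Sigma'}\le\|\Delta_{m^*}\|_{\Sigma'}+\frac{2\sigma Z}{\sqrt n}.
$$

Let $V$ be the maximum of $\|\Delta_m\|_\Sigma^2/\|\Delta_m\|_{\Sigma'}^2$ over the nonzero $\Delta_m$. Each ratio has the law of $n/\chi_n^2$, so

$$
\mathbb EV^2\le4+(n+1)\,\mathbb E\big[(n/\chi_n^2)^2\mathbf 1_{\{\chi_n^2<n/2\}}\big]\le C .
$$

We also have $\mathbb EZ^4\le C\log^2n$ and $\mathbb E\|\Delta_{m^*}\|_{\Sigma'}^4\le3\|\Delta_{m^*}\|_\Sigma^4$. Apply Cauchy–Schwarz to $\|\Delta_{\hat m}\|_\Sigma^2\le V\|\Delta_{\hat m}\|_{\Sigma'}^2$, and then average over the training sample. ∎
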